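# Comb-Shaped Saddle Points for Detection with Many Noisy Sensors under Attack

Claude

*Autonomous unpublished manuscript*

**Abstract**

A detector must recover a bit from $n$ binary sensors, each wrong with probability $p_{\rm err}$. With probability $p_{\rm attack}$, an adversary has overwritten $m<n/2$ of the readings. The known closed-form solution of this zero-sum game requires $p_{\rm err}<1/(n-m)!$ and, for $m\ge2$, also restricts $p_{\rm attack}$. For an unbiased bit, we construct an exact saddle point for every $p_{\rm attack}$ in two regimes. The first is $p_{\rm err}\le 1/(2(n-m)+1)$. The second allows any $p_{\rm err}<1/5$ and an explicit constant fraction of compromised sensors (42% when $p_{\rm err}=0.05$), provided that $(n-m+1)p_{\rm err}$ is at least 70 and not too close to an integer. The optimal detector departs from the majority only at equally spaced vote counts. For any fixed prior and large $n$, we also prove that a threshold rule is optimal up to an exponentially small *relative* error, as long as $m/n$ stays below the fraction at which reliable detection becomes impossible.

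**Index Terms**

Adversarial detection, Byzantine sensors, zero-sum games, mixed saddle points, majority rule.

## I. Introduction

A vote among redundant sensors suppresses independent errors very effectively. It is less clear how the vote should be read when some sensors may be controlled by an adversary. If these sensors always lie, a nearly unanimous vote is suspicious, and the detector can profit from siding with the minority. The adversary can punish this behavior by occasionally telling the truth.

Vamvoudakis, Hespanha, Sinopoli, and Mo [12] modeled this conflict as a zero-sum game whose payoff is the probability of an estimation error. Their main theorem describes a saddle point in which the detector may contradict a unanimous vote but otherwise follows the majority. Its hypotheses force $p_{\rm err}<1/(n-m)!$, so it covers only finitely many network sizes at any fixed noise level. For larger networks they give an $\epsilon$-saddle point with $\epsilon$ of order $1/\sqrt n$. This paper strengthens both results.

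Section III treats an unbiased bit. Its main result (Theorem 1) gives the value of the game and an exact saddle point for every attack probability. It assumes one inequality between binomial probabilities, together with either $p_{\rm err}\le1/(2(n-m)+1)$ or the condition that $(n-m+1)p_{\rm err}$ be at least 70 and not nearly an integer. These assumptions allow $n\to\infty$ with $p_{\rm err}$ and $m/n$ fixed. The optimal detector is a *comb*: it randomizes against the majority at equally spaced counts, with spacing close to the expected number of honest errors. Under the binomial inequality alone, Theorem 2 determines exactly when the majority rule is optimal. It also shows that the main theorem of [12] needs a correction.

Section IV allows any prior. For fixed parameters and $m/n$ bounded away from and below $(1-2p_{\rm err})/(2-2p_{\rm err})$, Theorem 3 replaces the error $1/\sqrt n$ by one that is exponentially small, even relative to the value of the game. The error is exactly zero on an explicit subrange. Above that critical fraction, the value no longer tends to zero.

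### Related Work

The game was introduced in [11], [12], and is also treated in [4]. From [12] we take the model, the use of symmetric policies, and the majority and deception rules. The observation that contradicting a consensus can be optimal is also theirs, and our comb rules extend it.

Other results concern different information patterns. When the attacker sees all measurements and controls a minority of them, a threshold rule is worst-case optimal [9]. When the correlation between honest reports is also unknown, a truncated mean minimizes regret for a small enough fraction of adversaries [3]. Sensors or advisers that are corrupted independently are studied in [2], [7], [8], in the tradition of Huber's robust tests [6]. The critical fraction above is the known blinding fraction of [6], [8], and our lower bounds follow the classical method of least favorable distributions. Equilibria of related fusion games are computed numerically in [1]. Optimal error exponents for a fixed network observed over a long time are found in [10]. We know of no earlier exact solution of the present game for arbitrarily large $n$ with $p_{\rm err}$ and $m/n$ fixed.

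## II. Problem formulation

Let $X\in\{0,1\}$ with $\mathrm P(X=1)=p\in(0,1)$. Each of $n$ sensors reports $X$ incorrectly with probability $q:=p_{\rm err}\in(0,1/2)$, independently of the others. With probability $a:=p_{\rm attack}\in(0,1]$, an attacker overwrites $m$ reports, where $1\le m<n/2$. She knows $X$ but does not see the other reports.

A mixed *attack policy* specifies, for each value of $X$, the distribution of the number $w\in\{0,\dots,m\}$ of wrong reports that she submits. A mixed *estimation policy* specifies the probability of choosing $\hat X=1$ for each possible number of ones among the $n$ reports. The detector minimizes $J:=\mathrm P(\hat X\ne X)$ and the attacker maximizes it. We write $v^*$ for the value of this game.

Throughout, we use
$$N:=n-m,\quad r:=\frac{1-q}{q},\quad \kappa:=\frac{1-a}{a},\quad \nu:=(N+1)q,\quad \mu:=\lfloor\nu\rfloor,\quad s:=\Big\lceil \frac n2\Big\rceil-m .$$
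The number of honest errors during an attack is $S\sim\mathrm{Binom}(N,q)$. We denote its probability mass function by $b$, and that of $\mathrm{Binom}(n,q)$ by $B$. Both vanish outside their supports. For $1\le l\le N+1$, the ratios
$$\rho_l:=\frac{b(l)}{b(l-1)}=\frac{N+1-l}{lr}=1-\frac{l-\nu}{l(1-q)}\tag{1}$$
decrease with $l$, so $\mu$ is a mode of $b$. Moreover, $\rho_l\ge\nu/l$ for $l\le\nu$, and $\rho_l\le\nu/l$ for $l\ge\nu$.

We also use the Chernoff–Hoeffding bounds [5]. With $\mathcal H$ the binary entropy in nats, they state that
$$\mathrm P(S\ge Nz)\le b(0)\,e^{N(\mathcal H(z)-z\log r)}\le e^{-2N(z-q)^2},\qquad q\le z\le1.\tag{2}$$

For $p=1/2$ we look for *symmetric* policies. A symmetric attack uses the same distribution $\omega$ of $w$ for both values of $X$. A symmetric detector breaks ties with a fair coin and, when the minority has $k<n/2$ votes, sides with it with probability $x(k)$.

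Let $\gamma_w$ be the error probability of the detector $x=0$ during an attack with $w$ wrong reports. Let $\bar\gamma$ be its error probability without an attack. For $0\le k<n/2$, define
$$d_w(k):=b(k-w)-b(n-k-w),\qquad D(k):=B(k)-B(n-k)>0,$$
$$U_w(x):=\gamma_w+\sum_k x(k)d_w(k),\qquad R_\omega(k):=\sum_w\omega_wd_w(k)+\kappa D(k).$$
The next lemma is proved in the appendix.

**Lemma 1:** For $p=1/2$, symmetric policies have error probability
$$J(x,\omega)=a\sum_w\omega_wU_w(x)+(1-a)\Big(\bar\gamma+\sum_kx(k)D(k)\Big).\tag{3}$$
They form a saddle point among all policies, symmetric or not, if and only if

1. $\omega$ is supported on the maximizers of $w\mapsto U_w(x)$;
2. $R_\omega(k)\ge0$ whenever $x(k)<1$, and $R_\omega(k)\le0$ whenever $x(k)>0$. □

## III. Closed-form solution for exact saddle point

In this section $p=1/2$, and we assume that
$$\mathrm P(S\ge s)\le \mathrm P(S=0).\tag{4}$$
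Thus the honest sensors are at least as likely to be all correct as to make enough errors for the attacker to reach half of the votes.

Divide $\{0,\dots,m-1\}$ into $T:=\lceil m/(\mu+1)\rceil$ *blocks* $\{w_t,\dots,k_t\}$, starting from the top:
$$k_t:=m-1-(t-1)(\mu+1),\qquad w_t:=\max\{k_t-\mu,0\},\qquad 1\le t\le T.$$
Write $\gamma:=\gamma_m$. For $0\le k,w<m$, put
$$u_w:=\gamma-\gamma_w,\qquad H(k):=b(N-k)-\kappa D(k),$$
$$M_w(k):=d_w(k)-d_m(k)=b(k-w)+b(N-k)-b(n-k-w).$$
For $0\le L\le T$, define
$$\mathbf M_L:=\big[M_{w_i}(k_j)\big]_{i,j=1}^L,\qquad \mathbf u_L:=\big[u_{w_i}\big]_{i=1}^L,\qquad \mathbf h_L:=\big[H(k_j)\big]_{j=1}^L,$$
$$x^L:=\mathbf M_L^{-1}\mathbf u_L,\qquad y^L:=(\mathbf M_L^{\top})^{-1}\mathbf h_L .\tag{5}$$
For $L=0$ these vectors are empty. The solution is built from four kinds of policies.

1) The *majority rule* is the detector $x=0$.

2) The *comb rule of order $L$* has $x(k_t)=x^L_t$ for $t\le L$, and $x(k)=0$ at all other counts. Order $0$ is the majority rule.

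3) The *deception rule* is the attack $w=m$.

4) The *$t$-th decoy* is the attack $w=w_t$.

**Theorem 1:** Let $p=1/2$. Assume (4) and one of the conditions
$$q\le\frac1{2N+1},\tag{A}$$
$$\nu\ge70\quad\text{and}\quad\operatorname{dist}(\nu,\mathbb Z)\ge2/\nu .\tag{B}$$
Then every $\mathbf M_L$ is invertible and $x^L\in(0,1]^L$. For every $a\in(0,1]$,
$$v^*=a\gamma+(1-a)\bar\gamma-a\max_{0\le L\le T}\mathbf h_L^\top\mathbf M_L^{-1}\mathbf u_L,\tag{6}$$
and the comb rule of any maximizing order is optimal. Moreover, some $L$ satisfies
$$y^L\ge0\qquad\text{and, if }L<T,\qquad\sum_{t\le L}y^L_tM_{w_t}(k_{L+1})\ge H(k_{L+1}).\tag{7}$$
For each such $L$, the comb rule of order $L$ forms a saddle point with the attack
$$\begin{cases}t\text{-th decoy}&\text{w.p. }y^L_t,\quad 1\le t\le L,\\ \text{deception}&\text{w.p. }1-\sum_{t\le L}y_t^L.\end{cases}\tag{8}$$
□

The first of these solutions can be characterized without (A) or (B).

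**Theorem 2:** Let $p=1/2$ and assume (4). The majority rule is optimal if and only if $a\le a^*$, where
$$\frac{a^*}{1-a^*}=q^m\big(r^{\,n-2m+2}-1\big)\binom n{m-1}\Big/\binom N{m-1}.\tag{9}$$
In that case it forms a saddle point with the deception rule. □

### 1) Discussion

*Range of validity.* Condition (A) is equivalent to $N/r\le1/2$. It gives
$$b(i)/b(0)\le 2^{-i}/i!,\tag{10}$$
so it implies (4) for every $m<n/2$.

For $q<1/5$, let $\xi\in(q,1/2)$ solve $\mathcal H(\xi)=\xi\log r$. Since $\mathcal H(z)/z$ is decreasing, (2) implies (4) whenever $s/N\ge\xi$. Hence (4) holds, for every $n$, if
$$\frac mn\le\frac{1-2\xi}{2(1-\xi)} .$$
For $q=0.01$, $0.05$, and $0.1$, this allows compromised fractions $0.48$, $0.42$, and $0.32$. Reliable detection becomes impossible at about $0.495$, $0.474$, and $0.444$, respectively (Section IV-B).

For fixed rational $q$, condition (B) holds for all large $N$ with $(N+1)q\notin\mathbb Z$. For irrational $q$, equidistribution shows that it holds for a set of $N$ of density one.

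*Shape of the solution.* The comb rules do not depend on $a$, which only selects the number of teeth. For $a=1$, condition (7) forces $L=T$. Indeed, for $L<T$ its last inequality says $R_\omega(k_{L+1})\ge0$, whereas under (8) the number of wrong reports can equal $n-k_{L+1}$ but not $k_{L+1}$. For example, $n=10^4$, $m=4000$, $q=0.05$, and $a=1$ give 14 teeth, spaced 301 votes apart.

*Comparison with [12].* Theorem 1 of [12] assumes that $n$ is odd, and its condition (10) implies $r\ge N!$. For $n\ge5$ we have $N!\ge2N$, so case (A) alone contains its whole range. For $m=1$, our formulas reduce to theirs: the single tooth is their no-consensus rule, and the single decoy is their no-deception rule.

For larger $m$, the statement in [12] needs a correction. The values $n=7$, $m=3$, $q=10^{-3}$, $a=0.9$ satisfy its conditions (8)–(11), and it then prescribes the majority rule. Our formula (9) gives
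$$\frac{a^*}{1-a^*}=\tfrac72\big((1-q)^3-q^3\big),$$
so $a^*<7/9$ and the majority rule is not optimal. The discrepancy arises because the upper bound (17) of [12] is used there as a lower bound. None of our proofs relies on that theorem.

### 2) Proofs of Theorems 1 and 2

We need some consequences of (4), which are established in the appendix. For $0\le k<m$, define
$$A_t(k):=\frac{b(k-w_t)}{b(N-k)},\qquad \Psi_\omega(k):=\frac{\sum_w\omega_wb(n-k-w)-\kappa D(k)}{b(N-k)} .$$

**Proposition 1:** Under (4), the following hold.

(a) We have $\mu\le s\le N/2$, and $b(l+1)\le b(l)/2$ for $l\ge s$. The sequence $u_w$ is nonincreasing, and
$$0<\gamma\le b(0),\qquad(1-2^{w-m})\gamma\le u_w\le\gamma,\qquad\sum_{k<m}b(N-k)\le2^{-s}b(0).$$

(b) We have $d_w(k)\ge0$ for all $w$ and all $m\le k<n/2$.

(c) The function $\Psi_\omega$ is nondecreasing for every distribution $\omega$.

(d) The function $A_t$ is strictly decreasing on $\{k_t,\dots,m-1\}$, and $A_t(k)\ge A_t(k_t)$ on block $t$. □

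*Proof of Theorem 1.* Steps 1 and 2 show that deception is a best response to every comb rule, and that it ties with the first $L$ decoys. Step 3 finds a mixture of these attacks to which one comb rule is a best response.

**Step 1: the comb rules exist.** Fix $L\ge1$ and put $l_t:=k_t-w_t$. Then $l_t=\mu$ for $t<T$, and $l_T\le\mu$. In particular, $b(l_t)\ge b(0)$. Consider the box
$$\mathcal B:=\{x\in\mathbb R^L:0\le x_t\le\bar x_t\},\qquad\bar x_t:=\frac{u_{w_t}}{b(l_t)}\le\frac{\gamma}{b(0)}\le1,$$
and set $x_t=0$ for $t>L$. For $w$ in block $t$,
$$\sum_jx_jM_w(k_j)=x_tb(k_t-w)+Q_w(x),\tag{11}$$
where
$$Q_w(x):=\sum_{j<t}x_jb(k_j-w)+\sum_jx_j\big(b(N-k_j)-b(n-k_j-w)\big).\tag{12}$$
All coefficients in (12) are nonnegative, because $n-k_j-w\ge N-k_j\ge s$. We claim that
$$Q_w(x)<u_w\qquad\text{for all }x\in\mathcal B\text{ and }w<m.\tag{13}$$

*Case (A).* Here $\mu=0$ and the blocks are singletons. For $j<t$ we have $x_j\le u_w/b(0)$. Also $N-k_j\ge2$ and $\gamma\le2u_w$. By (10),
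$$Q_w(x)\le(\sqrt e-1)u_w+(\sqrt e-\tfrac32)\gamma\le(3\sqrt e-4)u_w<u_w .$$

*Case (B).* Put $\zeta:=100\cdot2^{-\mu/2}$. Then
$$7\zeta<\mu^{-4},\tag{14}$$
since this holds at $\mu=70$ and $2^{\mu/2}\mu^{-4}$ increases for $\mu\ge12$. From (1) and the inequality $1+z\ge2^z$ on $[0,1]$,
$$\frac{b(2\mu-4)}{b(\mu)}\le\prod_{i=0}^{\mu-5}\Big(1+\frac i{\mu+1}\Big)^{-1}\le2^{-\frac{(\mu-4)(\mu-5)}{2(\mu+1)}}\le2^{5-\mu/2}.$$
All later ratios $\rho_l$ are at most $2/3$, so
$$\mathrm P(S\ge2\mu-4)\le\zeta\, b(\mu).\tag{15}$$

For $0\le l\le l_t$, define
$$\sigma_1(l):=\frac{u_{m-1-l}}\gamma,\qquad\sigma_t(l):=1-\frac{b(\mu+1+l)}{b(\mu)}\quad(t\ge2).$$
Let $\delta:=\mu+1-\nu\ge2/\nu$. Proposition 1(a) gives $\sigma_1(l)\ge1-2^{-l-1}$. For $t\ge2$, (1) gives $\sigma_t(l)\ge1-\rho_{\mu+1}\ge\delta/(\mu+1)$. Together with (15), this shows that, for every $t$,
$$\mu^{-2}\le\sigma_t(l)\le1,\qquad\text{and}\qquad\sigma_t(l)\ge1-\zeta\ \text{ if }l\ge\mu-5.\tag{16}$$

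We next show that, for $x\in\mathcal B$ and $w=k_t-l$ in block $t$,
$$u_w-Q_w(x)\ge\gamma\big(\sigma_t(l)-3\zeta\big).\tag{17}$$
By Proposition 1(a), the second sum in (12) is at most $2^{-s}\gamma\le\zeta\gamma$. This settles $t=1$.

For $t\ge2$, we have $u_w\ge(1-\zeta)\gamma$, and $x_j\le\gamma/b(\mu)$ for $j<t$. In the first sum of (12), the term $j=t-1$ is therefore at most $\gamma(1-\sigma_t(l))$. The other terms have distinct arguments $k_j-w\ge2\mu+2$, so by (15) they total at most $\zeta\gamma$. This proves (17). Now (13) follows from (14) and (16).

*Both cases.* The system $\mathbf M_Lx=\mathbf u_L$ reads $x=\bar x-Ex$, where $(Ex)_t:=Q_{w_t}(x)/b(l_t)$. The matrix $E$ is nonnegative, and $E\bar x<\bar x$ componentwise by (13). Thus $E$ has norm less than one for the norm $\max_t|x_t|/\bar x_t$, and $\mathbf M_L$ is invertible. The contraction $x\mapsto\bar x-Ex$ maps $\mathcal B$ into the set of strictly positive vectors of $\mathcal B$. Its fixed point $x^L$ therefore lies in $\mathcal B\cap(0,1]^L$.

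**Step 2: the attacker cannot beat deception.** Let $x=x^L$, and identify it with its comb rule. We show that
$$U_m(x)-U_w(x)=u_w-\sum_jx_jM_w(k_j)\ge0\qquad(0\le w<m).\tag{18}$$
This is clear for $L=0$. Equality holds at $w_1,\dots,w_L$ by (5). In blocks $t>L$, the inequality follows from (11) and (13). Nothing else needs checking in case (A).

In case (B), it remains to consider $w=k_t-l$ with $t\le L$ and $l<l_t$. We first bound $x_t$:
$$x_tb(l_t)=u_{w_t}-Q_{w_t}(x)\le\gamma\big(\sigma_t(l_t)+4\zeta\big).\tag{19}$$
For $t=1$ this follows from $Q_{w_1}\ge0$. For $t\ge2$, (16) and (17) applied at $w_{t-1}$ give $x_{t-1}b(\mu)\ge(1-4\zeta)\gamma$. Hence $Q_{w_t}(x)\ge(1-4\zeta)(1-\sigma_t(l_t))\gamma$, which proves (19).

The key inequality is
$$\frac{\sigma_t(l+1)}{\rho_{l+1}\,\sigma_t(l)}\le1-\mu^{-2}\qquad(0\le l<l_t).\tag{20}$$
To prove it, take first $t\ge2$ and set $\sigma_t(-1):=0$. By (1),
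$$\sigma_t(i)-\sigma_t(i-1)=(i+\delta)\,\frac{b(\mu+i)}{b(\mu)(\mu+1+i)(1-q)},$$
and the fraction decreases with $i$. Therefore
$$\frac{\sigma_t(l+1)}{\sigma_t(l)}\le1+\frac{l+1+\delta}{(l+1)(l/2+\delta)}\le\begin{cases}2+\nu/2,&l=0,\\1+2/l,&l\ge1.\end{cases}$$
The final bounds also hold for $t=1$, since $1-2^{-l-1}\le\sigma_1(l)\le1$. Using $\rho_{l+1}\ge\nu/(l+1)$, we bound the left side of (20) in three ranges.

1) For $l=0$, it is at most $1/2+2/\nu$.

2) For $1\le l\le\mu-6$, it is at most $(l+5)/\nu\le1-1/\mu$.

3) For $l\ge\mu-5$, (16) and $\nu-\mu\ge2/\nu$ bound it by
$$\frac{\mu}{\nu(1-\zeta)}\le\frac{1-2/\nu^2}{1-\zeta}\le(1-1.9\mu^{-2})(1+\mu^{-4}).$$

Each bound is at most $1-\mu^{-2}$, so (20) holds.

Iterating (20) gives $\sigma_t(l_t)b(l)/b(l_t)\le(1-\mu^{-2})\sigma_t(l)$ for $l<l_t$. Since $b(l)\le b(l_t)$, we obtain from (17) and (19)
$$u_w-Q_w(x)-x_tb(l)\ge\gamma\big(\mu^{-2}\sigma_t(l)-7\zeta\big)\ge\gamma(\mu^{-4}-7\zeta)>0 .$$
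This completes the proof of (18).

**Step 3: construction of the attack.** Let $\mathcal Y$ be the box of vectors $y\in\mathbb R^T$ with $0\le y_t\le b(N-k_t)/b(0)$. On this box, $\sum_ty_t\le2^{-s}<1$ by Proposition 1(a). Each $y\in\mathcal Y$ thus defines an attack $\omega$ as in (8). For $k<m$,
$$R_\omega(k)=\sum_jy_jM_{w_j}(k)-H(k),\qquad\tilde R(k):=\frac{R_\omega(k)}{b(N-k)}=\sum_jy_jA_j(k)-\Psi_\omega(k).\tag{21}$$
If $k$ lies in block $t$, only the indices $j\ge t$ contribute to the last sum.

We have $M_{w_j}(k_t)\ge0$, $M_{w_t}(k_t)\ge b(0)$, and $H(k_t)\le b(N-k_t)$. Hence the continuous map
$$y_t\mapsto\frac{\max\big\{0,\;H(k_t)-\sum_{j\ne t}y_jM_{w_j}(k_t)\big\}}{M_{w_t}(k_t)}$$
sends $\mathcal Y$ into itself. By Brouwer's theorem it has a fixed point. At that point, $\tilde R(k_t)\ge0$ for all $t$, with equality whenever $y_t>0$.

Suppose that $y_t=0<y_{t+1}$. Parts (c) and (d) of Proposition 1 then give
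$$\tilde R(k_t)=\sum_{j>t}y_jA_j(k_t)-\Psi_\omega(k_t)<\sum_{j>t}y_jA_j(k_{t+1})-\Psi_\omega(k_{t+1})=0,$$
a contradiction. So the support of $y$ is $\{1,\dots,L\}$ for some $L\ge0$. Its nonzero entries form $y^L$, and this $L$ satisfies (7).

Now let $L$ be any index satisfying (7), and extend $y^L$ by zeros. The equations $\mathbf M_L^\top y^L=\mathbf h_L$ and the three bounds above put it in $\mathcal Y$, so (8) is a valid attack. It has $R_\omega(k_t)=0$ for $t\le L$. We check that $R_\omega\ge0$ at every count.

1) For $k$ in a block $t\le L$, parts (c) and (d) give $\tilde R(k)\ge\tilde R(k_t)=0$.

2) For $L<T$ and $k\le k_{L+1}$, part (c) and (7) give $\tilde R(k)=-\Psi_\omega(k)\ge\tilde R(k_{L+1})\ge0$.

3) For $m\le k<n/2$, part (b) gives $R_\omega(k)\ge0$.

**Step 4: conclusion.** For $L$ satisfying (7), Steps 2 and 3 verify the two conditions of Lemma 1. By (3) and (18), the comb rule of any order $L$ has worst-case error $a\gamma+(1-a)\bar\gamma-a\,\mathbf h_L^\top x^L$. This is at least $v^*$ for every $L$, with equality when (7) holds. Formula (6) follows. ■

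*Proof of Theorem 2.* Since $u_w>0$ for $w<m$, deception is the only best response to the majority rule. That rule is therefore optimal exactly when it forms a saddle point with deception. By Lemma 1 and Proposition 1(b), this means $H(k)\le0$ for all $k<m$. By Proposition 1(c), it is equivalent to $H(m-1)\le0$. Direct substitution gives
$$\frac{D(k)}{b(N-k)}=q^m\big(r^{\,n-2k}-1\big)\binom nk\Big/\binom Nk,\tag{22}$$
and taking $k=m-1$ yields (9). ■

## IV. Approximate saddle point

We now allow any $p\in(0,1)$ and drop (4), (A), and (B). A pair of policies is an *$\epsilon$-saddle point* if neither player can gain more than $\epsilon$ by deviating alone.

### A. Threshold rules

Define
$$\Delta:=N(1-2q)-m,\qquad\Lambda:=\max\Big\{\frac p{1-p},\frac{1-p}p\Big\},\qquad K:=m+\mu .$$
Under deception, the number of wrong reports has distribution $g(k):=a\,b(k-m)+(1-a)B(k)$. The probabilities of observing $k$ ones jointly with $X=0$ and with $X=1$ are
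$$G_0(k):=(1-p)g(k),\qquad G_1(k):=p\,g(n-k).$$
Let $\tau$ be the smallest $k\in\{K,\dots,n-K\}$ with $G_1(k)\ge G_0(k)$, or $n-K+1$ if there is none. The *threshold rule* chooses $\hat X=1$ exactly when it observes at least $\tau$ ones. Let $J_\tau$ be its worst-case error probability.

**Theorem 3:** Suppose that $r^\Delta\ge\Lambda$, and put
$$\theta:=\max\big\{0,\;1-\kappa q^m(r^\Delta/\Lambda-1)\big\}\le1,\qquad\epsilon:=\theta\,e^{-2\Delta^2/n}.$$
Then the threshold and deception rules form an $\epsilon$-saddle point, and
$$v^*\le J_\tau\le(1+2n\Lambda\epsilon)\,v^*,\qquad J_\tau\le e^{-\Delta^2/(2n)}.\tag{23}$$
In particular, the saddle point is exact when $\theta=0$. □

To interpret this, fix $p$, $q$, and $a$, and let $m\le\alpha n$. If
$$\alpha<\alpha_c:=\frac{1-2q}{2(1-q)},$$
then $\Delta$ grows linearly with $n$. The value is exponentially small, so an additive error of order $1/\sqrt n$ eventually exceeds it. By contrast, (23) determines the value up to a factor $1+e^{-\Omega(n)}$. If moreover $a<1$ and
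$$\alpha<\frac{(1-2q)\log r}{2(1-q)\log r+\log(1/q)},$$
then $q^mr^\Delta\to\infty$. In that case the saddle point is exact for all large $n$, for every prior and every $q<1/2$.

*Proof of Theorem 3.* The hypothesis gives $\Delta\ge0$. Since $n-2K\ge\Delta-2q>\Delta-1$, we have $K\le n/2$, and $n-2k>\Delta$ for $k<K$. Additional wrong reports can only hurt a threshold rule. Hence deception is a best response, and
$$v^*\le J_\tau=\sum_{k<\tau}G_1(k)+\sum_{k\ge\tau}G_0(k).$$

*Central counts.* Both terms of $g$ are nonincreasing for $k\ge K$, because $\lfloor(n+1)q\rfloor\le K$. Thus $G_1-G_0$ is nondecreasing on $\{K,\dots,n-K\}$. On this set, the threshold rule makes the best decision against deception.

In particular, it does at least as well as the threshold $\lceil n/2\rceil$, which errs only if at least $n/2$ reports are wrong. With or without an attack, the number of wrong reports is stochastically at most $S+m$. Since $n/2-m=Nq+\Delta/2$, (2) gives the last bound in (23).

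*Extreme counts.* For $k<K$, we have $B(k)=r^{n-2k}B(n-k)$ and $B(n-k)\ge q^mb(N-k)$. Therefore
$$G_1(k)-G_0(k)\le ap\,b(N-k)-(1-a)pB(n-k)\Big(\frac{r^\Delta}{\Lambda}-1\Big)\le ap\,\theta\,b(N-k).\tag{24}$$
In the same way,
$$G_0(n-k)-G_1(n-k)\le a(1-p)\,\theta\, b(N-k).\tag{25}$$
Because $N-K+1\ge Nq+\Delta$, (2) yields
$$\sum_{k<K}b(N-k)\le e^{-2\Delta^2/n}.\tag{26}$$
Summing (24) and (25) shows that the detector gains at most $\epsilon$ by deviating. This proves the first assertion.

*Relative error.* We add decoys that remove the gains in (24) and (25). For each $k<K$, assign the weight
$$\pi_k:=\theta\Lambda\,\frac{b(N-k)}{b(\min\{k,\mu\})}$$
to the attack $w=\max\{k-\mu,0\}$. Assign weight one to deception, and divide all weights by $1+\eta$, where $\eta:=\sum_k\pi_k$. Use this attack for both values of $X$, and let $G_0',G_1'$ be the resulting joint probabilities.

Then $(1+\eta)G_i'\ge G_i$ everywhere. For $k<K$, (24) also gives
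$$(1+\eta)G_0'(k)\ge G_0(k)+a(1-p)\theta\Lambda\,b(N-k)\ge G_1(k).$$
Likewise, (25) gives $(1+\eta)G_1'(n-k)\ge G_0(n-k)$. Combining these facts with the ordering on the central counts, we find that $(1+\eta)\min\{G_0'(k),G_1'(k)\}$ is at least $G_1(k)$ for $k<\tau$, and at least $G_0(k)$ for $k\ge\tau$. Consequently,
$$v^*\ge\sum_k\min\{G_0'(k),G_1'(k)\}\ge\frac{J_\tau}{1+\eta}.$$

It remains to bound $\eta$. Since $b(\mu)\ge1/(N+1)\ge1/n$, (26) shows that the weights with $k\ge\mu$ total at most $n\Lambda\epsilon$. For $k<\mu$ we have $k\le Nq$. Using $\log r\ge2(1-2q)$,
$$\frac{b(N-k)}{b(k)}=r^{2k-N}\le e^{-2N(1-2q)^2}\le e^{-2\Delta^2/n}.$$
These weights also total at most $n\Lambda\epsilon$. Hence $\eta\le2n\Lambda\epsilon$. ■

### B. Sharpness of the range

The fraction $\alpha_c$ cannot be increased. Fix $p$, $q$, and $a$, and let $n\to\infty$ with $m/n\ge\alpha_c$, that is, with $\Delta\le0$. The attack $w=\lfloor n/2-Nq\rfloor$ is then admissible. During this attack, the number of ones is $S+w$ when $X=0$ and $n-S-w$ when $X=1$.

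These two variables have means within one of $n/2$, and the same variance, which tends to infinity. By the local de Moivre–Laplace theorem, their total variation distance tends to zero. Hence
$$\liminf_{n\to\infty}v^*\ge a\min\{p,1-p\}.$$

If $m/n\to\alpha\in(\alpha_c,1-2q)$, then under deception the observed fraction of ones concentrates on disjoint finite sets for $X=0$ and $X=1$. The best response to deception has vanishing error, although $v^*$ does not vanish. Thus, on this remaining part of the range $m<n(1-2q)$ considered in [12], deception cannot belong to an $\epsilon$-saddle point with $\epsilon\to0$.

## V. Conclusions and future work

For an unbiased bit, under (4) and either (A) or (B), a list of $T+1$ comb rules contains an optimal detector for every attack probability. This gives exact solutions for arbitrarily large networks with fixed noise and a fixed compromised fraction. For any fixed prior, a threshold rule is optimal up to an exponentially small relative error at every fixed compromised fraction below $\alpha_c$.

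Theorem 1 does not cover the range between (A) and $\nu=70$, nearly integer values of $\nu$, or parameters that violate (4). In those cases we obtain an exact saddle point only when Theorem 2 or Theorem 3 provides one. Explicit mixed solutions there, and for biased bits, remain open.

## Appendix

*Proof of Lemma 1.* Let $k<n/2$. A symmetric detector errs with probability $x(k)$ when $k$ reports are wrong, and with probability $1-x(k)$ when $n-k$ are wrong. Its error probability during an attack $w$ is thus $U_w(x)$ for either value of $X$. The same calculation without an attack gives (3). It also shows that condition 1 characterizes best responses of the attacker.

Under a symmetric attack, let $P$ be the overall distribution of the number of wrong reports. Observing $k$ ones has joint probability $P(k)/2$ with $X=0$, and $P(n-k)/2$ with $X=1$. Since $P(k)-P(n-k)=aR_\omega(k)$, condition 2 says exactly that the detector always chooses a most probable value of $X$. ■

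*Proof of Proposition 1.*

(a) We have $1\le s=\lceil(N-m)/2\rceil\le N/2$. Condition (4) gives $b(s)\le b(0)$, which by (1) excludes $s<\mu$.

For $1\le l<N$, let $\bar\rho_l:=(\rho_1\cdots\rho_l)^{1/l}$ and $\lambda_l:=\bar\rho_l/\rho_{l+1}$. Using (1) and the identity $(l+1)^l/l!=\prod_{i\le l}(1+1/i)^i$, we get
$$\lambda_l^{\,l}=\prod_{i=1}^l\Big(1+\frac1i\Big)^i\Big(1+\frac i{N-l}\Big).$$
Each term of the product is at least 2 and increases with both $i$ and $l$. Hence $\lambda_l$ is at least 2 and is nondecreasing in $l$. Since $\bar\rho_s\le1$ and $\rho_{\mu+1}<1$,
$$\rho_{s+1}\le\frac1{\lambda_s}\le\frac12,\qquad\text{and}\qquad\bar\rho_\mu\,\rho_{s+1}\le\frac{\lambda_\mu}{\lambda_s}\le1\quad\text{if }\mu\ge1.\tag{27}$$
This proves $b(l+1)\le b(l)/2$ for $l\ge s$.

Now $\gamma_w=\mathrm P(S+w>n/2)+\frac12\mathrm P(S+w=n/2)$ involves only values $b(l)$ with $l\ge s$. Hence $\gamma_{w-1}\le\gamma_w/2$ and $0<\gamma\le\mathrm P(S\ge s)\le b(0)$. The assertions about $u_w$ follow. Finally, $N-m+1\ge2s$, so
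$$\sum_{k<m}b(N-k)\le\mathrm P(S\ge2s)\le2^{-s}\,\mathrm P(S\ge s)\le2^{-s}b(0).$$

(b) Here $0\le k-w<n-k-w$ and $n-k-w\ge s$. If $k-w\ge\mu$, the claim follows because $b$ is nonincreasing beyond its mode. Otherwise, $b(k-w)\ge b(0)\ge\mathrm P(S\ge s)\ge b(n-k-w)$.

(c) Since the ratios $\rho_l$ decrease, $b(j+m-w)/b(j)$ is nonincreasing in $j\in\{0,\dots,N\}$. Taking $j=N-k$ shows that $b(n-k-w)/b(N-k)$ is nondecreasing in $k$.

It remains to show that (22) is nonincreasing. From $b(s)\le b(0)$ we get $r^s\ge\binom Ns\ge(N/s)^s$, so $r\ge N/s$. For $k\le m-2$, replacing $k$ by $k+1$ multiplies (22) by at most
$$\frac{n-k}{(N-k)r^2}\le\frac N{(N-m)r^2}\le\frac N{sr^2}\le\frac1r<1 .$$

(d) For $w_t\le k\le m-2$,
$$A_t(k+1)/A_t(k)=\rho_{k+1-w_t}\,\rho_{N-k}.$$
If $w_t=0$, this equals $r^{-2}<1$, and both assertions follow.

Otherwise $k_t=w_t+\mu$. We always have $\rho_{N-k}\le\rho_{s+1}$. For $k\ge k_t$, the displayed ratio is therefore at most $\rho_{\mu+1}\rho_{s+1}<1$. For $k=w_t+l$ with $l<\mu$, the monotonicity of the $\rho_i$ and (27) give
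$$\frac{A_t(k_t)}{A_t(k)}\le\rho_{l+1}\cdots\rho_\mu\;\rho_{s+1}^{\,\mu-l}\le(\bar\rho_\mu\,\rho_{s+1})^{\mu-l}\le1 .$$
■

## References

[1] A. Abrardo, M. Barni, K. Kallas, and B. Tondi, "A game-theoretic framework for optimum decision fusion in the presence of Byzantines," *IEEE Trans. Information Forensics and Security*, vol. 11, no. 6, 2016.

[2] R. Gradwohl, "When more advice is worse," arXiv:2612.34306, 2026.

[3] Y. Guo and Y. Kong, "Robust aggregation with adversarial experts," in *Proc. ACM Web Conference*, 2025.

[4] J. P. Hespanha, "Sensor manipulation games in cyber security," in *Game Theory and Machine Learning for Cyber Security*, ch. 8, Wiley, 2021.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association*, vol. 58, pp. 13–30, 1963.

[6] P. J. Huber, "A robust version of the probability ratio test," *Annals of Mathematical Statistics*, vol. 36, pp. 1753–1758, 1965.

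[7] B. Kailkhura, Y. S. Han, S. Brahma, and P. K. Varshney, "Distributed Bayesian detection with Byzantine data," arXiv:1307.3544, 2013.

[8] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Processing*, vol. 57, no. 1, 2009.

[9] Y. Mo, J. P. Hespanha, and B. Sinopoli, "Resilient detection in the presence of integrity attacks," *IEEE Trans. Signal Processing*, vol. 62, no. 1, 2014.

[10] X. Ren, J. Yan, and Y. Mo, "Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency," *IEEE Trans. Signal Processing*, vol. 66, no. 6, 2018.

[11] K. G. Vamvoudakis, J. P. Hespanha, B. Sinopoli, and Y. Mo, "Adversarial detection as a zero-sum game," in *Proc. IEEE Conference on Decision and Control*, pp. 7133–7138, 2012.

[12] K. G. Vamvoudakis, J. P. Hespanha, B. Sinopoli, and Y. Mo, "Detection in adversarial environments," *IEEE Trans. Automatic Control*, vol. 59, no. 12, 2014. Statements and equation numbers cited here refer to the authors' manuscript version.
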